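# Exponential stability of short-horizon NMPC under stage-cost contraction, with sharp conditions on the terminal penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alamir (2025) proposed a fixed-horizon predictive controller that penalizes the terminal state derivative. Practical stability was claimed for large weights, under a contraction condition on the stage cost and a deformation assumption on nearly steady predictions. This paper keeps the contraction condition, with its linear bound on the running cost, and removes the deformation assumption. For Lipschitz plants, the stage cost is shown to decay exponentially at explicit finite weights, provided that the penalty has a small enough exponent or a periodically reset weight. The second option allows the original quadratic penalty when the square root of the stage cost is Lipschitz. For constant weights and horizons $N\ge3$, the stability condition is sharp up to its equality case. A two-state example shows that the original controller can fail under its assumptions as formally stated. Finally, when a suitable penalty is also added to the stage cost, continuous data suffice, and contraction is needed only at steady pairs and near the target.

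## 1. Introduction

Classical stability proofs for Nonlinear Model Predictive Control (NMPC) require the target, or a terminal region around it, to be reachable within the horizon $N$ (Mayne et al., 2000). Input saturation rules this out when the horizon is short and the target is far away.

Alamir (2025) asks instead that some steady pair be reachable whose stage cost $\ell$ is a fraction of the current one. The controller has a constant horizon, no terminal constraint, and the terminal cost $\gamma\ell+\gamma^2\|f_c\|^2$, where $f_c$ is the state derivative. The derivative penalty goes back to Alamir and Pannocchia (2021). The main result (Alamir, 2025, Proposition 1) states that the optimal cost approximately decreases, and that the limiting stage cost vanishes, as $\gamma\to\infty$. It relies on a *deformation assumption*: a prediction that ends almost at rest can be replaced by one that ends exactly at rest, with almost the same terminal stage cost.

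Other short-horizon designs have different requirements. Contraction-based schemes optimize over the horizon (Alamir, 2017; Polver et al., 2025). Fagiano and Teel (2013) impose a hard steady-state terminal constraint and, with a controller state and a descent condition along steady states, converge to a prescribed accuracy. Tracking schemes with artificial references converge exactly, but need local stabilizability or controllability at the intermediate steady states (Limon et al., 2018; Soloperto et al., 2023). The weighted tail of Perez et al. (2026) covers the states that can reach, within the control horizon, a neighbourhood of the target on which a relaxed dynamic programming inequality holds.

This paper studies the terminal cost $\gamma\ell+\mu\|f_c\|^p$ without the deformation assumption. Let $\alpha$ be the contraction factor and $\kappa$ the bound on the running cost relative to $\ell$. Let $L$ bound the growth of $\|f_c\|$ when a prediction is shifted by one step. The first two results below concern Lipschitz plants and exponents $p\le1$, or $p\le2$ when $\sqrt\ell$ is Lipschitz.

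1. With a large constant $\mu$, the stage cost decays exponentially if
$$(\kappa+\gamma\alpha-2)\,\max\Big\{\frac1{\gamma+1},\ L^p-1\Big\}<1. \tag{1}$$
For every $\gamma>(\kappa-3)/(1-\alpha)$, this holds for all small $p$ (Proposition 1).
2. If $\mu$ is lowered geometrically and reset periodically, $\gamma>(\kappa-3)/(1-\alpha)$ suffices and $p$ need not be small (Proposition 2).
3. If the left side of (1) exceeds one and $N\ge3$, some admissible plant defeats all large constant weights $\mu$ (Proposition 3). The original tuning $p=2$, $\mu=\gamma^2$ fails on an explicit plant for all $\gamma\ge53$ (Section 5.1). This plant satisfies the deformation assumption as formally stated, although not its stronger informal description.
4. With a suitably shaped penalty in both the stage and terminal costs, continuous data suffice, and contraction is needed only at steady pairs and near the target (Proposition 4). The intermediate steady pairs need not be locally stabilizable (Section 5.2).

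Several ingredients of the proofs are known. Terminal costs that are only approximate control Lyapunov functions appear in Tuna et al. (2006) and Köhler et al. (2023). Adding a storage term to the optimal cost follows Grimm et al. (2005). Sublevel-set arguments are used by Limon et al. (2006) and Boccia et al. (2014). Müller et al. (2013) vary a terminal weight online, under a hard terminal constraint.

Section 2 fixes the notation and Section 3 lists the assumptions. The results are proved in Section 4. Section 5 works out two examples, and Section 6 concludes.

## 2. Definitions and Notation

The system $x_{k+1}=f(x_k,u_k)$ is a discretization of $\dot x=f_c(x,u)$, with inputs in a compact set $\mathbb U\subset\mathbb R^m$. As in Alamir (2025), the input currently applied belongs to the extended state
$$z=(x,u)\in\mathbb Z:=\mathbb R^n\times\mathbb U .$$
Fix $N\ge2$. A *plan* from $z$ is a sequence $(z_0,\dots,z_N)$ with $z_0=z$ and $z_{i+1}=(f(z_i),u_{i+1})$, where $u_1,\dots,u_N\in\mathbb U$. Write
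$$r(z):=\|f_c(z)\|,\qquad H(z):=(f(z),u).$$
The map $H$ holds the input for one step. A pair $z$ is *steady* if $r(z)=0$.

For $\gamma\ge0$, $\mu\ge0$ and $p>0$, the cost of a plan is
$$J_\mu:=\sum_{i=0}^N\ell(z_i)+\gamma\ell(z_N)+\mu\, r(z_N)^p. \tag{2}$$
Its minimum over the plans from $z$ is $J^\star_\mu(z)$. In closed loop, $z^{\rm cl}_{k+1}$ is the element $z_1$ of an optimal plan from $z^{\rm cl}_k$. Global minimizers are assumed, and all results hold for any choice among them.

Stability is expressed by bounds of the form $\ell(z_k^{\rm cl})\le C\lambda^k\ell(z_0^{\rm cl})$ with $\lambda<1$. For a positive definite quadratic $\ell$, this is exponential stability in the usual sense.

## 3. Working assumptions

The first assumption ensures that optimal plans exist and that the optimal cost is continuous.

**Assumption 1.** The maps $f$, $f_c$ and $\ell\ge0$ are continuous, and the sublevel sets of $\ell$ are compact. Every zero of $\ell$ is steady, and $f(z)=x$ at every steady pair.

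The second provides explicit constants. It is not used in Proposition 4.

**Assumption 2.** For some $q\in\{1,2\}$, the maps $f_c$ and $\ell^{1/q}$ are Lipschitz on compact sets. On each compact set, $\|f(z)-x\|\le c\,r(z)$ for some $c$.

The third is the contraction condition.

**Assumption 3.** There are $\mathbb D\subset\mathbb Z$, $\alpha\in[0,1)$ and $\kappa\ge1$ such that every $z\in\mathbb D$ admits a plan with
$$r(z_N)=0,\qquad \ell(z_N)\le\alpha\ell(z),\qquad \sum_{i=0}^N\ell(z_i)\le\kappa\ell(z).$$

These compare with the assumptions of Alamir (2025) as follows.

- Assumptions 1 and 2, with $q=1$, are the regularity conditions of that paper. The bound on $f(z)-x$ is used there in the proof of Corollary 1. It holds for Euler discretization and, by Gronwall's inequality, for exact sampling.
- The case $q=2$ is an additional requirement, which quadratic costs meet. It is needed only for $p>1$.
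- Assumption 3 merges Assumptions 3 and 4 of that paper.
- Its Assumption 5, the deformation assumption, is not made.

Set $B:=\kappa+\gamma\alpha$. The plan of Assumption 3 gives, for every $\mu$,
$$J^\star_\mu\le B\ell\quad\text{on }\mathbb D. \tag{3}$$
Fix a level $J_0>0$. A weight $\mu$ is called *covered* if
$$\{z:\ J_\mu^\star(z)\le J_0,\ B\ell(z)\le J_0\}\subset\mathbb D .$$
Any weight larger than a covered one is covered. The choice $\mathbb D=\{J^\star_\mu\le J_0\}$, made in Alamir (2025), covers $\mu$. If $\mathbb D\supset\{\ell\le\rho\}$ and $J_0=B\rho$, every weight is covered.

## 4. Main results

The argument starts by measuring how much the terminal derivative can grow when a plan is shifted. This gives a one-step inequality in which the weight may change, from which Propositions 1 and 2 follow. Proposition 3 shows that condition (1) is sharp. Proposition 4 weakens the contraction condition itself.

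### 4.1 Preliminary results

Call $L\ge0$ a *drift factor* if there are $K>0$ and $r_0\in(0,1]$ with the following property. For every plan $(z_i)$ contained in $\{\ell\le J_0\}$ with $r:=r(z_N)\le r_0$, some plan $(y_i)$ from $z_1$ satisfies
$$r(y_N)\le Lr,\qquad \ell(y_i)^{1/q}\le\ell(z_{\min\{i+1,N\}})^{1/q}+Kr\quad(1\le i\le N). \tag{4}$$

**Lemma 1.** *Under Assumptions 1 and 2, a drift factor $L\ge1$ exists.*

*Proof.* Let $\mathbb K=\{\ell\le J_0\}$. Take $c$ and Lipschitz constants $K_1$ of $f_c$ and $K_2$ of $\ell^{1/q}$ on the compact set $\mathbb K\cup H(\mathbb K)$. Since $\|H(z_N)-z_N\|\le cr$, the plan $(z_1,\dots,z_N,H(z_N))$ satisfies (4) with $L=1+cK_1$, $K=cK_2$ and $r_0=1$. $\square$

Some plants have smaller drift factors. Suppose that $f$ is locally Lipschitz and that nearly steady plans can be made exactly steady by an input change of size $O(r)$, uniformly over initial pairs in $\{\ell\le J_0\}$. Applying this change to the plan of Lemma 1 gives $L=0$. This is the informal, stronger reading of the deformation assumption.

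For a number $\nu$ such that
$$\nu\ge\frac1{\gamma+1},\qquad \nu(B-2)<1, \tag{5}$$
define
$$\beta:=\frac{1-\nu(B-2)}2,\qquad \lambda:=1-\frac\beta{B+\nu},\qquad E:=(N+\gamma)K^q\Big(1+\frac{2B}\beta\Big)^{q-1},$$
$$W_\mu:=J_\mu^\star+\nu\ell,\qquad \Omega_\mu:=\big\{J^\star_\mu+\max\{0,\nu-\beta\}\,\ell\le J_0\big\}.$$
Then $\beta>0$ and $0<\lambda<1$. Since $\beta-\nu=(1-\nu B)/2$, the set $\Omega_\mu$ equals $\{J^\star_\mu\le J_0\}$ whenever $\nu B\le1$.

**Lemma 2.** *Let Assumptions 1–3 and (5) hold, with $0<p\le q$ and a drift factor $L$. Let $\mu\ge J_0r_0^{-p}$ be covered, and let $\mu'\ge0$ satisfy*
$$L^p\mu'+E\le(1+\nu)\mu. \tag{6}$$
*For every $z\in\Omega_\mu$ and every plan from $z$ that minimizes $J_\mu$, one has $z_1\in\Omega_{\mu'}$ and*
$$(1+\nu)\ell(z)\le W_\mu(z)\le(B+\nu)\ell(z), \tag{7}$$
$$W_{\mu'}(z_1)\le W_\mu(z)-\beta\ell(z)\le\lambda W_\mu(z). \tag{8}$$

*Proof.* Write $V=J^\star_\mu(z)$, $\ell_i=\ell(z_i)$ and $r=r(z_N)$. If $B\ell_0>J_0$, then $V\le J_0<B\ell_0$. Otherwise $z\in\mathbb D$ and (3) applies. In both cases $\ell_0\le V\le B\ell_0$, which proves (7).

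Since $V\le J_0$, the plan lies in $\{\ell\le J_0\}$ and $r\le r_0\le1$. Take the plan $(y_i)$ of (4), and set
$$G:=\sum_{i=1}^N\ell_i+(\gamma+1)\ell_N=V-\ell_0+\ell_N-\mu r^p .$$
Note that $G\le2V\le2B\ell_0$. For $a,b\ge0$ and $\eta>0$,
$$(a+b)^q\le(1+\eta)a^q+(1+1/\eta)^{q-1}b^q .$$
Apply this with $\eta=\beta/(2B)$ to $\ell(y_1),\dots,\ell(y_N)$, whose weights in (2) add up to $N+\gamma$. Using $r^q\le r^p$ and (6),
$$\begin{aligned}J^\star_{\mu'}(z_1)&\le(1+\eta)G+Er^q+\mu'L^pr^p\\&\le V-(1-\beta)\ell_0+\ell_N+\nu\mu r^p .\end{aligned}$$
By (5), and because $N\ge2$,
$$\ell_N+\nu\mu r^p\le\nu\big[(\gamma+1)\ell_N+\mu r^p\big]\le\nu(V-\ell_0-\ell_1)\le\nu(B-1)\ell_0-\nu\ell_1 .$$
Therefore
$$W_{\mu'}(z_1)\le W_\mu(z)-\big[1-\beta-\nu(B-2)\big]\ell_0=W_\mu(z)-\beta\ell_0 .$$
Together with (7), this gives (8). Finally, $W_{\mu'}(z_1)\le V+(\nu-\beta)\ell_0\le J_0$, so $z_1\in\Omega_{\mu'}$. $\square$

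### 4.2 Exponential stability at finite weights

Condition (1) says exactly that some $\nu>L^p-1$ satisfies (5).

**Proposition 1 (constant weight).** *Let Assumptions 1–3 hold, let $0<p\le q$, and let $L$ be a drift factor satisfying (1). Choose $\nu>L^p-1$ satisfying (5), and a covered weight*
$$\mu\ge\max\Big\{\frac{J_0}{r_0^{\,p}},\ \frac E{1+\nu-L^p}\Big\}. \tag{9}$$
*Then every closed-loop trajectory starting in $\Omega_\mu$ remains there and satisfies*
$$\ell(z^{\rm cl}_k)\le B\lambda^k\ell(z^{\rm cl}_0),\qquad \sum_{k\ge0}\ell(z^{\rm cl}_k)\le\frac{W_\mu(z^{\rm cl}_0)}\beta .$$

*Proof.* By (9), inequality (6) holds with $\mu'=\mu$, so Lemma 2 applies at every step. The first bound follows from (7), (8) and $B+\nu\le B(1+\nu)$. The second follows by summing (8). $\square$

Consider the case $L=0$, with $J_0=O(\gamma)$ and with $K$ and $r_0$ independent of $\gamma$. For $\nu=1/(\gamma+1)$, the threshold (9) is $O(\gamma^q)$. Under the informal reading of the deformation assumption, the quadratic penalty therefore gives exact convergence when $q=2$, provided that $\mu$ exceeds a plant-dependent multiple of $\gamma^2$.

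If $L>1$ and $B>2$, condition (1) requires
$$p<\frac{\log\big(1+1/(B-2)\big)}{\log L},$$
which may exclude $p=2$. A time-varying weight removes this restriction. Dividing the weight by $L^p$ at each step offsets the drift. Once the stage cost has fallen enough, the weight can be restored, because (3) does not depend on it.

**Proposition 2 (periodic weight).** *Let Assumptions 1–3 hold, let $0<p\le q$, and let $L\ge1$ be a drift factor. Let $\gamma>(\kappa-3)/(1-\alpha)$ and $\nu=1/(\gamma+1)$. Choose an integer $T$ with $\theta:=(B+\nu)\lambda^T<1$, and a covered weight $\underline\mu\ge\max\{J_0r_0^{-p},E/\nu\}$. At time $k$, use the weight*
$$\mu_k:=\underline\mu\,L^{p\,(T-(k\bmod T))}.$$
*Then every closed-loop trajectory starting in $\Omega_{\mu_0}$ satisfies*
$$\ell(z_k^{\rm cl})\le B\,\theta^{\lfloor k/T\rfloor}\ell(z_0^{\rm cl}).$$

*Proof.* The condition on $\gamma$ is (5). All the weights $\mu_k$ are covered, and (6) holds with $\mu=\mu_k$ and $\mu'=\mu_k/L^p$. Let $w:=W_{\mu_0}(z^{\rm cl}_0)$, so that $w\le(1+\nu)J_0$. Applying Lemma 2 for $k=0,\dots,T-1$ gives
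$$W_{\mu_k}(z_k^{\rm cl})\le\lambda^kw\quad(k<T),\qquad W_{\underline\mu}(z^{\rm cl}_T)\le\lambda^Tw,\qquad z_T^{\rm cl}\in\Omega_{\underline\mu}.$$
Hence
$$(B+\nu)\,\ell(z_T^{\rm cl})\le\frac{\theta w}{1+\nu}\le J_0 .$$
Since $\underline\mu$ is covered, $z^{\rm cl}_T\in\mathbb D$. By (3),
$$W_{\mu_0}(z^{\rm cl}_T)\le(B+\nu)\ell(z^{\rm cl}_T)\le\min\{\theta w,J_0\}.$$
Thus $z^{\rm cl}_T\in\Omega_{\mu_0}$, and the argument repeats on each period. This yields $W_{\mu_k}(z_k^{\rm cl})\le\theta^{\lfloor k/T\rfloor}w$, and (7) completes the proof. $\square$

The domain of attraction can be prescribed independently of the weights.

**Corollary 1.** *Let Assumptions 1–3 hold with $\mathbb D\supset\{\ell\le\rho\}$, $\rho>0$, and let $\gamma>(\kappa-1)/(1-\alpha)$. Take $J_0=B\rho$ and $\nu=1/(\gamma+1)$. Then Proposition 1, for any $p\le q$ with $L^p<1+\nu$, and Proposition 2, for any $p\le q$, apply to every initial pair in $\{\ell\le\rho\}$. In the first case,*
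$$J_\mu^\star(z^{\rm cl}_{k+1})-J_\mu^\star(z^{\rm cl}_k)\le-\tfrac12(1-\nu B)\,\ell(z_k^{\rm cl}),\qquad\text{with }\nu B<1 .$$

*Proof.* The condition on $\gamma$ means $\nu B<1$, so $\Omega_\mu=\{J^\star_\mu\le B\rho\}$. By (3), this set contains $\{\ell\le\rho\}$. Every weight is covered, and the displayed inequality follows from (8). $\square$

### 4.3 Sharpness for constant weights

When (1) fails, the controller may prefer to postpone its move at every step.

**Proposition 3.** *Let $N\ge3$, $\alpha\in(0,1)$, $\kappa>1+\alpha$, $\gamma\ge0$, $L\ge0$ and $p\in(0,2]$ be such that the left side of (1) exceeds one. For every $J_0>0$ there is a plant with the following properties.*

- *It satisfies Assumptions 1–3 with these constants, $q=2$ and $\mathbb D=\{\ell\le J_0\}$, and it has drift factor $L$.*
- *For every sufficiently large $\mu$, the closed loop has an equilibrium $z$ with $\ell(z)=1$ and $J_\mu^\star(z)<B$.*

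*Proof.* **Constants.** If $B-2>\gamma+1$, take $a=1$, $P=0$ and $1<c_1<(B-2)/(\gamma+1)$. Otherwise $L>1$ and $(B-2)(L^p-1)>1$. In that case take $a=L$, $1/(L^p-1)<P<B-2$ and $c_1>0$ small. In both cases, for small $\epsilon>0$,
$$c_1+(a^p-1)P>1,\qquad D:=2+(N-2)\epsilon+(\gamma+1)c_1+P<B. \tag{10}$$

**A graph.** Build a directed graph from the following loops and internally disjoint paths:

- loops at four vertices $v_0,v_1,v_2,o$, with respective costs $1,c_1,\alpha,0$;
- a path of $N-2$ edges from $v_0$ to $v_1$, each of cost $\epsilon$;
- a path of $N-1$ edges from $v_0$ to $v_2$, with positive costs adding up to $\kappa-1-\alpha$;
- from each vertex of these two paths other than $v_0$, an exit path of $N-1$ edges to $o$, with successive costs $\zeta,\zeta^2,\dots,\zeta^{N-1}$.

Take $\zeta>0$ so small that, after any edge $e$ other than the loop at $v_0$, following an exit path (or its remainder) to $o$ costs at most $(\kappa-1)\,\mathrm{cost}(e)$.

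**The plant.** Identify the vertex set $\mathcal V$ with a set of integers. Let $x=(v,s)\in\mathbb R^2$ and $\mathbb U=\{1,2,3\}$. At each vertex, map $\mathbb U$ onto the outgoing edges. There are at most three of them, and exactly three at $v_0$. If $v$ is within $1/4$ of a vertex and $u$ selects the edge $e$ there, set
$$f(x,u)=(\mathrm{head}(e),\,g_e(s)),\qquad \phi(v,u)=\sqrt{\mathrm{cost}(e)} .$$
Here $g_e(s)=\mathrm{sat}(as)$ for the loop at $v_1$, $g_e(s)=\mathrm{sat}(s)$ for the other edges, and $\mathrm{sat}$ is the projection onto $[-1,1]$. Extend $f$ and $\phi$ affinely in $v$ across the gaps, and constantly beyond the extreme vertices. Put $f_c=f-x$ and
$$\ell=\phi^2+M\,\mathrm{dist}\big(x,\mathcal V\times[-1,1]\big)^2,\qquad M>16J_0 .$$
Assumptions 1 and 2 hold with $q=2$.

A plan from $z\in\mathbb D$ follows a walk $e_0,\dots,e_N$ in the graph. Its states lie in $\mathcal V\times[-1,1]$ from step one onward, and $\ell(z)\ge\mathrm{cost}(e_0)$. If $e_0$ is the loop at $v_0$, take the path to $v_2$ and then the loop there. Otherwise exit to $o$ and stay. These plans verify Assumption 3.

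If $r(z_N)\le1/2$, then $e_N$ is a loop, and holding the input leaves $\ell$ unchanged. The new value of $r$ is zero unless $e_N$ is the loop at $v_1$ and $a=L>1$. In that case it is at most $L\,r(z_N)$, because $g_{e_N}$ is $L$-Lipschitz. So $L$ is a drift factor.

**The equilibrium.** Take $s=0$ if $a=1$. Otherwise define $s>0$ by $\mu((a-1)s)^p=P$. Let $\mu>B$ be large enough that $a^2s\le1$. Let $z$ consist of the state $(v_0,s)$ and the input selecting the loop at $v_0$.

Consider the plan that takes this loop again as $e_1$, follows the path to $v_1$, and ends with the loop there. It costs $D<B$.

Now consider a plan whose edge $e_1$ leaves $v_0$. If $e_N$ is not a loop, then $r(z_N)\ge1$ and the cost exceeds $B$. The vertex $o$ is at least $N$ edges away from $v_0$, so only two walks remain:

- the path to $v_2$ followed by one loop, which costs $B$;
- the path to $v_1$ followed by two loops, which costs $D-1+c_1+(a^p-1)P$.

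By (10), both cost more than $D$. Hence every optimal plan has $z_1=z$. $\square$

### 4.4 Contraction only at steady pairs and near the target

Contraction on a whole sublevel set is demanding. For instance, a vehicle passing near its target at speed may be unable to stop anywhere with a lower stage cost. The next result asks for contraction only at rest and near the target.

The derivative is now penalized along the whole horizon, except that this penalty fades out at the target. Given $\delta>0$ and a function $\sigma$, define
$$h:=\ell+\sigma(r),\qquad \hat\ell:=\ell+\min\{1,\ell/\delta\}\,\sigma(r),\qquad \hat J:=\sum_{i=0}^N\hat\ell(z_i)+\gamma h(z_N). \tag{11}$$

**Proposition 4.** *Let Assumptions 1 and 3 hold with*
$$\mathbb D\supset\{\ell\le\delta\}\cup\{z:\ r(z)=0,\ \ell(z)\le\rho\},\qquad 0<\delta\le\rho .$$
*Let $0\le\rho_0<\rho$. Let $\mathbb Z_0$ be a compact set from each point of which some plan ends at a steady pair with $\ell\le\rho_0$. Then there are $\gamma>0$, a continuous nondecreasing $\sigma:[0,\infty)\to[0,\rho]$ with $\sigma(0)=0$, an open set $\hat\Omega\supset\mathbb Z_0\cup\{\ell=0\}$, and constants $C$ and $\hat\lambda<1$ such that the controller minimizing $\hat J$ satisfies*
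$$\ell(z^{\rm cl}_k)\le C\hat\lambda^k\ell(z^{\rm cl}_0)\qquad\text{for all }z_0^{\rm cl}\in\hat\Omega .$$

*Proof.* **Step 1: constants.** Whatever $\sigma$ with values in $[0,\rho]$ is chosen,
$$\ell\le\hat\ell\le h,\qquad \hat\ell\le(1+\rho/\delta)\ell,\qquad \hat\ell=h\ \text{ on }\{\ell\ge\delta\}.$$
By compactness there is $\bar S$, independent of $\sigma$, that bounds $\sum_i\hat\ell(z_i)$ over all plans from $\mathbb Z_0\cup\{\ell\le\rho\}$. Set $\rho_1=(\rho_0+\rho)/2$ and
$$\hat\alpha=\max\Big\{\alpha,\ \frac{\rho_1}\rho,\ 1-\frac{(1-\alpha)\delta}{2\rho}\Big\}<1,\qquad \hat\kappa=\max\Big\{\kappa\Big(1+\frac\rho\delta\Big),\ \frac{\bar S}\delta\Big\}.$$
Choose $\gamma$ so large that $\bar S<\gamma(\rho_1-\rho_0)$ and $b:=\hat\alpha+\hat\kappa/\gamma<1$. Then choose $\epsilon>0$ such that
$$\epsilon\le\frac{(1-\alpha)\delta}{2\rho},\qquad \hat\beta:=1-b\big(1+\epsilon(\gamma+1)\big)>0 .$$

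**Step 2: the penalty.** On $\{\ell\le\rho\}$, define
$$d(z):=\max\Big\{r(H(z)),\ \ell(H(z))-\ell(z),\ \min_{\text{plans from }z}\max\{r(z_N),\ \ell(z_N)-\alpha\ell(z)\}\Big\}.$$
This function is continuous and nonnegative, and it vanishes at steady pairs. Let $\omega(t)$ be its supremum over $\{\ell\le\rho,\ r\le t\}$, taken as zero if that set is empty. Then $\omega$ is nondecreasing and $\omega(0)=0$. By compactness, $\omega(t)\to0$ as $t\to0$.

Let $\sigma_j=\rho(1+\epsilon/2)^{-j/2}$. Choose $t_0,t_1,\ldots>0$ recursively so that
$$\omega(t_j)\le\tfrac\epsilon2\,\sigma_{j+1}\quad(j\ge0),\qquad t_j\le t_{j-1}/2,\quad \omega(t_j)\le t_{j-1}\quad(j\ge1).$$
Set $\sigma(0)=0$, $\sigma(t_j)=\sigma_j$ and $\sigma=\rho$ on $[t_0,\infty)$, and interpolate affinely between consecutive $t_j$.

For $t\in(t_{j+1},t_j]$ we have $\sigma(t)\ge\sigma_{j+1}$ and $\sigma(\omega(t))\le\sigma_{\max\{j-1,0\}}\le(1+\epsilon/2)\sigma_{j+1}$. Hence
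$$\omega(t)+\sigma(\omega(t))\le(1+\epsilon)\sigma(t)\qquad(0\le t\le t_0). \tag{12}$$
If $h(z)<\rho$, then $\ell(z)<\rho$ and $r(z)<t_0$. For such $z$, the definition of $d$ and (12) give
$$h(H(z))\le(1+\epsilon)h(z), \tag{13}$$
as well as a plan from $z$ with
$$h(z_N)\le\alpha\ell(z)+(1+\epsilon)\sigma(r(z)). \tag{14}$$

**Step 3: a bound on the optimal cost.** Let $\hat J^\star$ be the optimal cost and $\hat\Omega:=\{\hat J^\star<\gamma\rho_1\}$. This set is open and contains $\{\ell=0\}$. It contains $\mathbb Z_0$, on which $\hat J^\star\le\bar S+\gamma\rho_0$. We claim that
$$\hat J^\star\le(\hat\kappa+\gamma\hat\alpha)\hat\ell=\gamma b\,\hat\ell\quad\text{on }\hat\Omega. \tag{15}$$
There are three cases.

- If $\ell(z)\le\delta$, the plan of Assumption 3 costs at most $[\kappa(1+\rho/\delta)+\gamma\alpha]\ell(z)$.
- If $\ell(z)>\delta$ and $h(z)\ge\rho$, then $\hat J^\star(z)<\gamma\rho_1\le\gamma\hat\alpha h(z)=\gamma\hat\alpha\hat\ell(z)$.
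- If $\ell(z)>\delta$ and $h(z)<\rho$, use the plan of (14). Its running cost is at most $\bar S\le\hat\kappa\hat\ell(z)$, and
$$h(z_N)\le h(z)-(1-\alpha)\delta+\epsilon\rho\le h(z)-\tfrac12(1-\alpha)\delta\le\hat\alpha h(z)=\hat\alpha\hat\ell(z).$$

**Step 4: decrease.** Take an optimal plan from $z\in\hat\Omega$. Then $h(z_N)<\rho_1<\rho$, and $h(z_N)\le b\hat\ell(z)$ by (15). The candidate $(z_1,\dots,z_N,H(z_N))$ and (13) give
$$\begin{aligned}\hat J^\star(z_1)-\hat J^\star(z)&\le-\hat\ell(z)+(\gamma+1)h(H(z_N))-\gamma h(z_N)\\&\le-\hat\ell(z)+\big(1+\epsilon(\gamma+1)\big)h(z_N)\le-\hat\beta\,\hat\ell(z).\end{aligned}$$
Thus $\hat\Omega$ is invariant. By (15), $\hat J^\star$ contracts by the factor $\hat\lambda=1-\hat\beta/(\gamma b)\in(0,1)$ at each step. The result follows with $C=\gamma b(1+\rho/\delta)$. $\square$

The construction of $\sigma$ serves only to secure (12). If $\omega(t)=O(t)$, one can take $\sigma(t)=\min\{\rho,\mu t^p\}$, with $p$ small and $\mu$ large.

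## 5. Illustrative examples

Both examples use Euler discretization with unit step, so that $f_c=f-x$.

### 5.1 Failure of a constant quadratic penalty

Let $N=2$, $\mathbb U=[0,4]$, $\ell=\|x\|^2+u^2$ and $x^+=A(u)x$ in $\mathbb R^2$, where
$$A(u)=A_0:=\begin{pmatrix}0&0\\4&0\end{pmatrix}\ \ (u\le1),\qquad A(u)=I\ \ (2\le u\le3),\qquad A(u)=0\ \ (u\ge4),$$
and $A$ is affine on $[1,2]$ and on $[3,4]$.

The origin can be reached from every pair $(x,u)\in\mathbb R^3$. Use $(u_1,u_2)=(0,0)$ if $u\le1$, and $(u_1,u_2)=(4,0)$ otherwise. Since $\|A(u)\|\le4$, the running cost is at most $17\,\ell(x,u)$ in both cases. Hence Assumptions 1–4 of Alamir (2025) hold globally. So does the formal statement of Assumption 5 there, which only asks for a steady terminal pair whose stage cost is at most $O(\varepsilon)$ higher.

Let $p=2$, $\gamma\ge8$ and $\mu\ge52(\gamma+1)$. This includes $\mu=\gamma^2$ for all $\gamma\ge53$. We show that
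$$z=(x,2),\qquad x=(s,5s),\qquad s=\sqrt{2/\mu},$$
is a closed-loop equilibrium.

Let $Q(y)=(\gamma+1)\|y\|^2+\mu\|A_0y-y\|^2$, with associated inner product $\langle\cdot,\cdot\rangle_Q$. Put $\xi=A_0x-x=(-s,-s)$. Direct computation gives
$$Q(x)=4+\frac{52(\gamma+1)}\mu\le5,\qquad \langle x,\xi\rangle_Q=4-\frac{12(\gamma+1)}\mu>3 .$$
The cost of a plan from $z$ is $\ell(z)+\|x\|^2+\Gamma(u_1,u_2)$, where $\Gamma(2,0)=4+Q(x)\le9$. If $u_1>3$ or $u_2>1$, then $\Gamma>9$. Otherwise
$$\Gamma=u_1^2+(\gamma+1)u_2^2+Q(A(u_1)x).$$
For $2<u_1\le3$, this exceeds $\Gamma(2,0)$. For $u_1<2$, put $w=\min\{1,2-u_1\}>0$. Then $A(u_1)x=x+w\xi$ and $u_1^2\ge4-4w$, so
$$\Gamma\ge4-4w+Q(x)+6w>\Gamma(2,0).$$
The unique optimum is therefore $(2,0)$, and the closed loop stays at $z$. There, $\ell(z)\ge4$ and $J^\star_\mu(z)\le13+104/\mu\le14$.

For any $J_0\ge14$, this contradicts Proposition 1 of Alamir (2025) under its formal assumptions. The proof given there treats the running cost of the deformed plan as that of the shifted plan. In this example the deformation is not small, and the two costs differ. Corollary 1 above shows that the same plant, with the same horizon and the same quadratic penalty, is exponentially stabilized on any sublevel set of $\ell$ by a periodic weight.

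### 5.2 Passing through unstabilizable steady pairs

Let $N=3$ and
$$y^+=y+u,\qquad s^+=y^2s,\qquad |u|\le1,\qquad \ell=y^2+s^2+u^2 .$$
A pair $(y,s,u)$ is steady exactly when $u=0$ and either $s=0$ or $|y|=1$.

If $|y|>4$ and $s\ne0$, no plan ends at a steady pair. Contraction thus fails arbitrarily close to each steady pair $(y,0,0)$ with $|y|>4$, and a hard steady-state terminal constraint is infeasible there. These steady pairs are not locally stabilizable either, since $|s|$ grows as long as $|y|>1$.

Proposition 4 nevertheless applies for any $\rho>1$, with $\delta=1/2$, $\kappa=5$ and $\alpha=(1-\rho^{-1/2})^2$.

- If $|y|\le1$ and $|y+u|\le1$, the inputs $(-y-u,0,0)$ reach the origin with running cost at most $5\ell$. This covers $\{\ell\le1/2\}$ and all steady pairs with $|y|\le1$.
- From a steady pair with $1<|y|\le\sqrt\rho$, the inputs $(-\operatorname{sign}y,0,0)$ reach a steady pair of cost $(|y|-1)^2\le\alpha\ell$, with running cost at most $5\ell$.

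Given $R>0$, take $\mathbb Z_0=\{(y,0,u):|y|\le R,\ |u|\le1\}$, $\rho_0=(R+1)^2$ and $\rho>\rho_0$. Zero inputs lead from $\mathbb Z_0$ to steady pairs with $\ell\le\rho_0$. A three-step controller of the form (11) therefore converges exponentially from a neighbourhood of $\mathbb Z_0$, however large $R$ is.

## 6. Conclusion

For Lipschitz plants, stage-cost contraction gives exponential convergence with a fixed horizon and finite weights, without a deformation assumption. For constant weights, (1) is the worst-case condition when $N\ge3$, and a periodic weight removes its restriction on the exponent. With the modified cost (11), contraction is needed only at steady pairs and near the target.

The equality case of (1) and its sharpness for $N=2$ are not settled here. The results assume global minimizers, and the constants are worst-case. In particular, a small exponent $p$, a steep function $\sigma$ or a large weight ratio $L^{pT}$ can make the optimization ill-conditioned.
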